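\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\id}{\mathrm{id}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Mallows Model with Unknown Distance Metrics:\\ Instance-Optimal Recovery of the Central Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \textit{Mallows model}, a ranking $\pi$ of $n$ items has probability proportional to $\exp(-d(\pi,\sigma))$, where $\sigma$ is a central ranking and $d$ is a distance. The standard estimators of $\sigma$ commit to one distance, although the appropriate distance varies between data sets. We ask how many additional samples are needed when $d$ is unknown.

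We show that a constant factor is enough, over a nonparametric class that contains Kendall's $\tau$, every convex or concave penalty on displacement, and every position-dependent Monge cost. Let $h$ be the smallest squared Hellinger distance between two models whose centers differ by an adjacent swap. A single polynomial-time algorithm, given no information about $d$, recovers $\sigma$ with probability $1-\delta$ from $O(h^{-1}\log(n/(h\delta)))$ samples. For $h\le 1/2$, even an estimator that knows $d$ needs $\Omega(h^{-1}\log(1/\delta))$. For the $L_\alpha$ model with typical displacement $W$, this determines the sample complexity at every exponent. It is $\log n$ times $W^{1+2\alpha}$ for $\alpha<1/2$, $W^2/\log W$ at $\alpha=1/2$, $W^3$ at $\alpha=1$, and $W^2$ otherwise.

We also prove that adapting to the distance is necessary. Every estimator that minimizes a fixed distance, of any form, loses a factor $\Omega(n)$ on some model in the class. For every $\alpha<1$ and large $W$, the Kemeny and Borda rules are inconsistent.
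\end{abstract}

\section{Introduction}

Polls, search engines and preference-learning systems combine many noisy rankings into one. The \textit{Mallows model} \cite{mallows,diaconis} turns this into an estimation problem. Write $\pi(a)$ for the position of item $a$ in a ranking $\pi\in S_n$. We observe independent rankings from
\[
\P_{d,\sigma}(\pi):=\frac{\exp(-d(\pi,\sigma))}{Z},
\]
and want to recover the central ranking $\sigma$. The dispersion parameter is absorbed into $d$.

Each distance comes with its own estimator. Kendall's $\tau$ leads to the Kemeny rule, the squared Spearman distance to the Borda count, and the footrule to a matching problem. Alimohammadi and Asgari \cite{AA} argued that the distance should be learned from the data. They fitted the \textit{$L_\alpha$ Mallows model}, $d(\pi,\sigma)=\beta\sum_a|\pi(a)-\sigma(a)|^\alpha$, and found $\alpha\approx1.1$ for basketball rankings and $\alpha\approx0.44$ for football rankings. Thus both convex and concave penalties arise in practice. Their work leads to two questions. How many samples does it cost not to know the distance? And what is lost by fixing one in advance?

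We answer both for the class $\mathcal D$ formed by the following three families.
\begin{itemize}
\item \emph{Monge costs:} $d(\pi,\sigma)=\sum_a c(\sigma(a),\pi(a))$, where $c$ is any real $n\times n$ matrix with $c(i,x)+c(k,y)\le c(i,y)+c(k,x)$ for $i<k$ and $x<y$. Examples are all convex functions of $x-i$, and the position-weighted costs $|z_i-z_x|^\alpha$ with $z$ increasing and $\alpha\ge1$ (compare \cite{KV}).
\item \emph{Concave penalties:} the same sum with $c(i,x)=f(|i-x|)$, where $f$ is any concave nondecreasing sequence with $f(0)=0$. Examples are $L_\alpha$ with $\alpha\le1$, the Hamming distance, and logarithmic penalties.
\item \emph{Kendall's $\tau$:} $d(\pi,\sigma)$ is $\beta>0$ times the number of pairs of items that $\pi$ and $\sigma$ order differently.
\end{itemize}
We call the first two families \emph{additive}. With $H^2(P,Q):=\frac12\sum(\sqrt P-\sqrt Q)^2$, the difficulty of an instance is measured by
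\[
h=h(d):=\min_{1\le i<n}H^2\bigl(\P_{d,\id},\,\P_{d,(i\;i+1)}\bigr).
\]
If $h=0$ the center is not identifiable, so we assume $h>0$.

Our results have two parts.

\noindent\textbf{Optimal Estimation without the Distance.} One polynomial-time algorithm recovers $\sigma$ for every $d\in\mathcal D$ from $O(h^{-1}\log(n/(h\delta)))$ samples, with an absolute constant (Theorem~\ref{thm:main}). At failure probability $\delta\le1/n$, and for $n^{-O(1)}\le h\le1/2$, this is optimal on each instance. An estimator that is told $d$, and all of $\sigma$ except one adjacent swap, can do only a constant factor better. For the $L_\alpha$ model with $W=\beta^{-1/\alpha}\in[1,n]$ and $\delta=1/n$, the optimal number of samples has the following order (Theorem~\ref{thm:rates}).
\begin{center}
\begin{tabular}{ccccc}
\toprule
$0<\alpha<\frac12$ & $\alpha=\frac12$ & $\frac12<\alpha<1$ & $\alpha=1$ & $\alpha>1$\\
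\midrule
$W^{1+2\alpha}\log n$ & $W^2\log n/\log(2W)$ & $W^2\log n$ & $W^3\log n$ & $W^2\log n$\\
\bottomrule
\end{tabular}
\end{center}

\noindent\textbf{The Cost of a Fixed Distance.} No rule that minimizes a fixed distance has such a guarantee. Each one loses a factor $\Omega(n)$ on one of two explicit models (Theorem~\ref{thm:fixed}). In the $L_\alpha$ model with $\alpha<1$ and large $W$, a majority of rankings put the second-best item above the best one. The Kemeny and Borda rules then fail even with unlimited data (Proposition~\ref{prop:standard}).

\medskip
\noindent\textbf{Related Work}
Recovery of the center is well understood for Kendall's $\tau$, where $\Theta(\log n)$ samples are needed at fixed dispersion \cite{BM,CPS,BFSZ}. For Spearman-type distances, Mukherjee \cite{Muk} estimates the dispersion when the center is known. The closest work is \cite{AA}, which estimates the center of an $L_\alpha$ model by footrule matching and then fits $(\alpha,\beta)$. The error bound stated there becomes informative at about $n^5\log n$ samples. For fixed $\alpha$ and $\beta\le1$, our result gives $\Theta(\log n)$.

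Unknown noise has also been studied in social choice. Caragiannis, Procaccia and Shah \cite{CPS} characterize the distances for which pairwise and positional rules are consistent under all monotone noise. In \cite{modal} they show that returning the most frequent ranking is consistent for every distance. These robustness results concern the limit of infinitely many samples. Our lower bound for fixed distances uses the reinforcement axiom \cite{YL}, which Conitzer and Sandholm \cite{CS} connected to maximum likelihood estimation.

Two-point benchmarks go back to Le Cam and to Donoho and Liu \cite{DL}. Compton and Valiant \cite{CV} attain such a benchmark up to polylogarithmic factors for a real location parameter with unknown symmetric log-concave noise. We take from them the idea of scanning over interval tests. Our dyadic blocks follow Birg\'e's histograms for monotone densities \cite{Birge}. The exponent $1+2\alpha$ is familiar from estimating the location of a cusp \cite{Rao}. Rankings pose two further difficulties. Positions of different items are dependent, with marginals given by ratios of permanents. Also, near the ends of the list, the same observation supports opposite conclusions under convex and concave penalties.

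Our analysis uses the Alexandrov--Fenchel inequality for permanents \cite{vL} and the Gram representation of Marcus and Newman \cite{MN}. Fyodorov and Muirhead \cite{FM} used positive definiteness to study footrule-type permutations. The uncrossing argument that we use for convex $L_\alpha$ penalties is of the kind found in \cite{BR,AA,DH}.

\section{Estimating the Central Ranking under an Unknown Distance}\label{sec:est}

Let $\pi^{(1)},\dots,\pi^{(m)}$ be independent samples from $\P_{d,\sigma}$, where $n\ge2$. Fix $\delta\in(0,1/4)$ and put
\[
\Lambda:=64\log(nm/\delta),\qquad \varepsilon:=\sqrt{\Lambda/m}.
\]
The algorithm treats all items alike, so in the analysis we relabel them to make $\sigma=\id$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants unless stated otherwise.

Let $P_{ix}:=\P(\pi(i)=x)$ and $p_i:=P_{ii}$. For items $i\ne k$ define
\[
\nu_{ik}(x,y):=\P(\pi(i)=x,\ \pi(k)=y),\qquad
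\eta_{ik}(x,y):=\Bigl(\sqrt{\nu_{ik}(x,y)}-\sqrt{\nu_{ik}(y,x)}\Bigr)^2,
\]
and $\bar\nu_{ik}(x,y):=\nu_{ik}(x,y)+\nu_{ik}(y,x)$. For disjoint intervals $I,J$ of positions, and for an interval $K$, let
\[
h_{ik}(I,J):=\sum_{x\in I,\,y\in J}\eta_{ik}(x,y),\qquad
h_{ik}(K):=\sum_{x<y\text{ in }K}\eta_{ik}(x,y),\qquad h_{ik}:=h_{ik}([n]).
\]
We write $I<J$ if $I$ lies to the left of $J$.

For an additive distance, put $g_{ik}(x):=c(k,x)-c(i,x)$. Exchanging the positions of $i$ and $k$ shows that
\begin{equation}\label{eq:odds}
\frac{\nu_{ik}(x,y)}{\nu_{ik}(y,x)}=e^{g_{ik}(x)-g_{ik}(y)},\qquad
\eta_{ik}(x,y)=\bar\nu_{ik}(x,y)\,\phi\bigl(g_{ik}(x)-g_{ik}(y)\bigr),
\end{equation}
where $\phi(u):=1-\sech(u/2)$. The function $\phi$ increases with $|u|$ and satisfies $\phi(u)\asymp\min(1,u^2)$ and $\phi(u)\le\tanh^2(u/2)$. On $\nu$, $\bar\nu$, $g$ and $h$, a single subscript $i$ abbreviates the pair $(i,i+1)$.

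In an additive model, the likelihood ratio between the centers $\id$ and $(i\;k)$ depends only on $(\pi(i),\pi(k))$. Hence $h_{ik}=H^2(\P_{d,\id},\P_{d,(i\;k)})$. The same holds for Kendall's $\tau$ when $k=i+1$. In all cases, $h=\min_ih_i$.

\subsection{Comparing two items}

Given signs $s_1,\dots,s_r\in\{\pm1\}$, divide the indices into the nonempty blocks $B_j=[2^j,2^{j+1})\cap[r]$, $j\ge0$, and set
\[
T(s):=\sum_j\frac1{|B_j|}\Bigl(\sum_{\ell\in B_j}s_\ell\Bigr)_+^2 ,
\]
where $u_+=\max(u,0)$. For items $a\ne b$ and disjoint intervals $I,J$, the \emph{test $(a,b;I,J)$} works as follows.
\begin{enumerate}
\item Keep the samples in which one of the two items has a position $x_\ell\in I$ and the other a position $y_\ell\in J$.
\item Set $s_\ell=+1$ if $a$ is the item in $I$, and $s_\ell=-1$ otherwise.
\item Sort these signs in four ways: by $x_\ell$ or by $y_\ell$, upward or downward, breaking ties by the sample index. The test \emph{fires} if $T>\Lambda$ for at least one of the four orders.
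\end{enumerate}
We also use the empirical frequencies $\hat P_{ax}$ of the events $\pi(a)=x$, and the majority margins $\hat M_{ab}:=\frac1m\sum_\ell\operatorname{sign}(\pi^{(\ell)}(b)-\pi^{(\ell)}(a))$.

\begin{lemma}\label{lm:test}
There is an event $\mathcal G$ of probability at least $1-\delta$ on which the following hold for all $i\neq k$ and all disjoint intervals $I,J$.
\begin{enumerate}
\item[(a)] If $\nu_{ik}(x,y)\le\nu_{ik}(y,x)$ for all $x\in I$ and $y\in J$, then $(i,k;I,J)$ does not fire.
\item[(b)] Suppose $d$ is additive, $g_{ik}$ is monotone on each of $I$ and $J$, and $\min_Ig_{ik}\ge\max_Jg_{ik}$. If $m\,h_{ik}(I,J)\ge100\Lambda$, then $(i,k;I,J)$ fires.
\item[(c)] $|\hat M_{ik}-\E\hat M_{ik}|\le\varepsilon$, and $|\hat P_{ix}^{1/2}-P_{ix}^{1/2}|\le\varepsilon$ for every $x$.
\end{enumerate}
\end{lemma}

A test discards the samples in which both items fall into the same interval. The next lemma shows that a suitable cut loses only a constant factor, for every cost matrix.

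\begin{lemma}\label{lm:cut}
Let $d$ be additive and let $K$ be an interval with $h_{ik}(K)>0$. Then $K$ splits into two intervals $I<J$ with $h_{ik}(I,J)\ge h_{ik}(K)/12$.
\end{lemma}

The quantity $h_{ik}(K)$ is a Dirichlet form on a weighted graph of positions. The Alexandrov--Fenchel inequality implies that this graph is an expander, so little of the form can lie inside intervals of small mass. Both lemmas are proved in Appendix~\ref{app:tests}.

\subsection{Step 1: Treating earlier positions as better}

Form a directed graph $G_1$ on the items. Draw $a\to b$ if $\hat M_{ab}>\varepsilon$, or if the test $(a,b;I,J)$ fires for some $I<J$.

\begin{proposition}\label{prop:monge}
Let $d$ be a Monge cost or Kendall's $\tau$, and let $mh\ge1200\Lambda$. On $\mathcal G$, the central ranking is the unique topological order of $G_1$.
\end{proposition}

\subsection{Step 2: Handling concave penalties}

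For a concave penalty and $i<k$, we have $g_{ik}(x)=f(|k-x|)-f(|i-x|)$, and so
\begin{equation}\label{eq:shape}
g_{ik}\text{ is nonnegative and nondecreasing on }[1,i],\text{ and nonpositive and nondecreasing on }[k,n].
\end{equation}
Suppose that both items land later than position $k$. By \eqref{eq:odds}, the one in the \emph{worse} position is then at least as likely to be the better item. Near the top of the list, such reversed observations can carry almost all the information. To use them we must first locate the items roughly, which the following lemma allows.

\begin{lemma}\label{lm:marg}
For a concave penalty, all $i,x\in[n]$, and $t=|i-x|$:
\begin{enumerate}
\item[(a)] $e^{-2f(t)}p_i\le P_{ix}\le\min(p_i,p_x)$ and $P_{ix}\le e^{-f(t)}\sqrt{p_ip_x}$;
\item[(b)] $p_x\le(1+t)^2p_i$;
\item[(c)] $p_i\gtrsim h$.
\end{enumerate}
\end{lemma}

Let the \emph{window} $V_a$ be the smallest interval containing every position $x$ such that
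\begin{equation}\label{eq:window}
\hat P_{ax}^{1/2}\ \ge\ \max\Bigl(\max_y\hat P_{ay}^{1/2},\ \max_b\hat P_{bx}^{1/2}\Bigr)-2\varepsilon .
\end{equation}
Form a second directed graph $G_2$ by considering all distinct items $a,b$ with nonempty windows. If $V_a<V_b$, draw $a\to b$. If the windows intersect and their union is $[x_0,x_1]$ with $x_0<x_1$, put $K_0=[1,x_0]$ and $K_1=[x_1,n]$. In this case draw $a\to b$ if
\begin{itemize}
\item the test $(a,b;K_0,K_1)$ fires, or
\item the test $(a,b;I,J)$ fires for some $I>J$ that lie both in $K_0$ or both in $K_1$.
\end{itemize}

\begin{proposition}\label{prop:concave}
There is an absolute constant $C_1$ with the following property. If $d$ is a concave penalty and $mh\ge C_1\Lambda$, then on $\mathcal G$ the central ranking is the unique topological order of $G_2$.
\end{proposition}

It remains to decide which graph to trust. Under a concave penalty, $G_1$ may contain the wrong edge $2\to1$ and not the edge $1\to2$. We show that any such failure produces a cycle somewhere in the graph.

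\begin{proposition}\label{prop:safe}
There is an absolute constant $C_2$ with the following property. If $d$ is a concave penalty and $mh\ge C_2\Lambda$, then on $\mathcal G$ the graph $G_1$ contains a directed cycle or contains the path $1\to2\to\dots\to n$.
\end{proposition}

The main case is an intermediate value argument. The evidence for $i\to i+1$ changes by a bounded factor from one $i$ to the next. Between a pair that is ordered correctly and one that is not, some pair therefore receives edges in both directions. The three propositions and Lemma~\ref{lm:marg} are proved in Appendix~\ref{app:main}.

\begin{algorithm}[ht]
\caption{Central ranking under an unknown distance}\label{alg:main}
\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\Input{Samples $\pi^{(1)},\dots,\pi^{(m)}$ and a failure probability $\delta$}
\textbf{Step 1:} Build $G_1$. If it has exactly one topological order, return that order.\;
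\textbf{Step 2:} Otherwise build $G_2$. Return a topological order of $G_2$, or any ranking if there is none.\;
\end{algorithm}

\subsection{Statistical Guarantees}

\begin{theorem}[Instance-Optimal Recovery]\label{thm:main}
There is an absolute constant $C$ such that the following hold for every $n\ge2$, every $d\in\mathcal D$ with $h=h(d)>0$, and every $\delta\in(0,1/4)$.
\begin{enumerate}
\item \textit{Unknown distance.} Algorithm~\ref{alg:main} runs in time polynomial in $n$ and $m$. For every center $\sigma$, it returns $\sigma$ with probability at least $1-\delta$ whenever
\[
m\ \ge\ \frac Ch\,\log\frac n{h\delta}.
\]
\item \textit{Known distance.} Suppose an estimator, which may depend on $d$, succeeds with probability at least $1-\delta$ for every center. Then $m\log\frac1{1-h}\ge\frac12\log\frac1{4\delta}$. In particular, if $h\le1/2$,
\[
m\ \ge\ \frac1{4h}\,\log\frac1{4\delta}.
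\]
\end{enumerate}
\end{theorem}

The algorithm evaluates no partition function and draws no samples from a model. Once it has found the center, the parameters of the distance can be fitted by methods that take the center as given, such as the second step of \cite{AA}.

For the $L_\alpha$ model we determine $h$ up to constants. The proof is in Appendix~\ref{app:rates}.

\begin{theorem}[Sample Complexity of the $L_\alpha$ Model]\label{thm:rates}
Fix $\alpha>0$. Let $n\ge8$ and $W=\beta^{-1/\alpha}\in[1,n]$. With constants depending only on $\alpha$,
\[
\frac1h\ \asymp\ \rho_\alpha(W):=
\begin{cases}
W^{1+2\alpha}, & \alpha<1/2\text{ or }\alpha=1,\\
W^2/\log(2W), & \alpha=1/2,\\
W^2, & \alpha>1/2,\ \alpha\ne1.
\end{cases}
\]
For $\delta\le1/n$, recovering the center with probability $1-\delta$ takes $\Theta(\rho_\alpha(W)\log(1/\delta))$ samples, whether or not $\alpha$ and $\beta$ are known.
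\end{theorem}

The exception at $\alpha=1$ comes from the ends of the list. Under the footrule, a sample carries no information about the order of the two best items unless one of them is ranked first.

\section{The Cost of a Fixed Distance}\label{sec:fixed}

An \emph{aggregation rule} $F$ maps each nonempty finite multiset of rankings to a ranking. It satisfies \emph{reinforcement} if $F(S)=F(S')=\sigma$ implies $F(S\uplus S')=\sigma$. For any function $D:S_n\times S_n\to\mathbb R$, the rule
\[
F(S)=\arg\min_\sigma\sum_{\pi\in S}D(\pi,\sigma)
\]
satisfies reinforcement. Here and below, ties are broken by a fixed order on $S_n$. This covers the Kemeny rule, all positional scoring rules, the most frequent ranking, and the maximum likelihood estimator of any single Mallows model.

\begin{theorem}\label{thm:fixed}
Let $n$ be sufficiently large and let $\delta\le1/32$. Let $d_+$ and $d_-$ be the additive distances with penalties
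\[
f_\pm(t)=n^{-3}\Bigl(t\pm\frac{t^2}{4n}\Bigr),\qquad 0\le t\le n .
\]
Both belong to $\mathcal D$, and $h(d_\pm)\asymp n^{-6}$. Suppose a rule satisfies reinforcement and recovers every center with probability at least $1-\delta$, under both distances, at every sample size of at least $m$. Then $m\gtrsim n^7\log(1/\delta)$.
\end{theorem}

Algorithm~\ref{alg:main} needs only $O(n^6\log(n/\delta))$ samples for the same task.

\noindent\textbf{Proof Outline:} A rule with reinforcement that succeeds under both models also succeeds under their mixture. In the mixture, the convex and concave evidence about the two best items cancels, except when one of them is ranked first. Appendix~\ref{app:fixed} gives the details.

\subsection{Classical Rules under Concave Penalties}

Theorem~\ref{thm:fixed} applies to all fixed distances, but its examples are very noisy. The three classical rules already fail at a dispersion that does not depend on $n$.

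\begin{proposition}\label{prop:standard}
For each $\alpha\in(0,1)$ there is a $W_0$ such that the $L_\alpha$ model with $W_0\le W\le n$ has the following properties.
\begin{enumerate}
\item With center $\id$, we have $\P(\pi(2)<\pi(1))>1/2$ and $\E\pi(2)<\E\pi(1)$. Hence the Kemeny and Borda rules return the center with probability tending to $0$ as $m\to\infty$.
\item To recover every center with probability $1-\delta$, footrule matching needs $\Omega_\alpha\bigl((W^2+W^{1+2\alpha})\log\frac1{4\delta}\bigr)$ samples.
\end{enumerate}
\end{proposition}

So footrule matching loses a factor of at least order $W^{|2\alpha-1|}$, or $\log W$ at $\alpha=1/2$. The Borda rule is $L_2$ matching. Part 1 therefore shows that Lemma~2.1 of \cite{AA}, which asserts consistency of $L_{\tilde\alpha}$ matching for every $\tilde\alpha>0$, does not hold as stated when the true exponent is below $1$.

\paragraph{Limitations and Future Work.}
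The two bounds in Theorem~\ref{thm:main} can differ by a logarithmic factor when $\delta$ is constant or $h$ is superpolynomially small. They also separate in the nearly noiseless limit $h\to1$. We have not optimized the constants or the running time, which is $O(n^6m\log m)$ when all tests are run directly. The class $\mathcal D$ omits the Cayley and Ulam distances, and penalties that are neither convex nor concave. It is open whether adaptation costs only a constant factor over all nondecreasing penalties.

\appendix

\section{Proofs for Comparing Two Items}\label{app:tests}

For additive distances we write $A_{ix}:=e^{-c(i,x)}$, so that $Z=\per A$. We begin with Le Cam's bound.

\begin{lemma}[Two-Point Bound]\label{lm:lecam}
Suppose a test distinguishes $P$ from $Q$ using $m$ independent samples, with both error probabilities at most $\delta$. Then $m\log\frac1{1-H^2(P,Q)}\ge\frac12\log\frac1{4\delta}$.
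\end{lemma}
\begin{proof}
We have $(1-H^2)^m=\sum\sqrt{P^{\otimes m}Q^{\otimes m}}$. Applying Cauchy--Schwarz separately on the acceptance and rejection regions bounds this sum by $2\sqrt\delta$. For a randomized test, append the random seed to the sample.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:test}}

Fix a test $(i,k;I,J)$ and one of its four orders, and drop the subscripts $ik$. Condition on the unordered pairs $\{\pi^{(\ell)}(i),\pi^{(\ell)}(k)\}$. This determines which samples are kept and how they are sorted. The signs are then independent, with means
\[
\mu_\ell=\frac{\nu(x_\ell,y_\ell)-\nu(y_\ell,x_\ell)}{\bar\nu(x_\ell,y_\ell)}.
\]
Index them in sorted order, and put
\[
\theta_j=|B_j|^{-1/2}\sum_{\ell\in B_j}\mu_\ell,\qquad \xi_j=|B_j|^{-1/2}\sum_{\ell\in B_j}(s_\ell-\mu_\ell),
\]
so that $T=\|(\theta+\xi)_+\|^2$.

\paragraph{The event $\mathcal G$.} We require three things.

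First, $\|\xi\|^2\le\Lambda$ for every test and order. Hoeffding's inequality gives $\P(|\xi_j|>z)\le2e^{-z^2/2}$, and hence $\E e^{\xi_j^2/4}\le3$. There are at most $1+\log_2m$ independent blocks, so $\P(\|\xi\|^2>\Lambda)\le3m^2e^{-\Lambda/4}$.

Second, $\sum_\ell\mu_\ell^2\ge50\Lambda$ for every test satisfying the hypotheses of (b). Counting discarded samples as zero, this is a sum of $m$ independent variables in $[0,1]$. Here $\mu_\ell=\tanh((g(x_\ell)-g(y_\ell))/2)$, so by \eqref{eq:odds} the sum has mean at least $m\,h_{ik}(I,J)\ge100\Lambda$. By the Chernoff bound, the requirement fails with probability at most $e^{-12\Lambda}$.

Third, we require (c). Each margin fails with probability at most $2e^{-\Lambda/2}$ by Hoeffding's inequality. Each frequency fails with probability at most $2e^{-\Lambda}$, by the Chernoff bound and the inequality $\mathrm{KL}(\mathrm{Ber}(q)\|\mathrm{Ber}(p))\ge(\sqrt q-\sqrt p)^2$.

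There are at most $n^6$ tests, so the total failure probability is at most $17n^6m^2e^{-\Lambda/4}\le\delta$.

\paragraph{Part (a).} All $\mu_\ell$ are nonpositive, so $T\le\|\xi\|^2\le\Lambda$ in each order.

\paragraph{Part (b).} Choose $\gamma$ with $\min_Ig\ge\gamma\ge\max_Jg$, and put
\[
v_\ell=\tanh\frac{g(x_\ell)-\gamma}2,\qquad v'_\ell=\tanh\frac{\gamma-g(y_\ell)}2 .
\]
These numbers are nonnegative, and $\max(v_\ell,v_\ell')\le\mu_\ell\le v_\ell+v_\ell'$. So one of the two vectors, say $v$, satisfies $\|v\|^2\ge\|\mu\|^2/4$. Since $g$ is monotone on each interval, $v$ is nonincreasing in one of the four orders. Use that order.

We have $\theta_0\ge v_1$. If $B_{j+1}$ is nonempty, then $|B_j|=2^j$, and
\[
\theta_j^2\ \ge\ 2^j\,v_{2^{j+1}}^2\ \ge\ \frac12\sum_{\ell\in B_{j+1}}v_\ell^2 .
\]
Hence $\|\theta\|^2\ge\|v\|^2/3\ge50\Lambda/12>4\Lambda$. Since $\theta\ge0$, we get $\sqrt T\ge\|\theta\|-\|\xi\|>\sqrt\Lambda$. \qed

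\subsection{Proof of Lemma~\ref{lm:cut}}

The Alexandrov--Fenchel inequality for permanents \cite{vL} states that, for nonnegative rows $v,w_3,\dots,w_n$ and any real row $u$,
\[
\per(u,v,w_3,\dots,w_n)^2\ \ge\ \per(u,u,w_3,\dots,w_n)\,\per(v,v,w_3,\dots,w_n).
\]
For $x\neq y$, let $Q(x,y)$ be $Z^{-1}$ times the permanent of $A$ with rows $i,k$ and columns $x,y$ deleted. Let $Q(x,x)=0$. For $x,y\in K$ put
\[
M(x,y)=A_{kx}A_{ky}Q(x,y),\qquad D_x=\sum_{y\in K}M(x,y),\qquad S=\sum_{x\in K}D_x,\qquad r_x=e^{g_{ik}(x)/2}.
\]
Then $\nu_{ik}(x,y)=M(x,y)r_x^2$ and $\eta_{ik}(x,y)=M(x,y)(r_x-r_y)^2$.

Apply the inequality to the rows $(u_xA_{kx}\mathbf 1_{x\in K})_x$ and $(A_{kx}\mathbf 1_{x\in K})_x$, together with the rows of $A$ other than $i$ and $k$. This gives
\[
u^\top Mu\le(D^\top u)^2/S\qquad\text{for all }u\in\mathbb R^K .
\]
Thus $DD^\top/S-M$ is positive semidefinite, with diagonal entries $D_x^2/S$. Its $(x,y)$ entry is at most $D_xD_y/S$ in absolute value, and so
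\begin{equation}\label{eq:M}
M(x,y)\le2D_xD_y/S .
\end{equation}
Now subtract a constant from $r$ to obtain a vector $u$ with $D^\top u=0$, and put $V=\sum_xD_xu_x^2$. Then
\[
h_{ik}(K)=V-u^\top Mu\ge V.
\]

For $j=1,2,3$, take the first point of $K$ at which the cumulative sum of $D$ reaches $jS/4$, and cut $K$ on both sides of that point. This makes at most six cuts. Each resulting piece $B$ is a single point or satisfies $D(B):=\sum_{x\in B}D_x\le S/4$. In the second case, \eqref{eq:M} gives
\[
h_{ik}(B)\le\frac2S\sum_{x<y\text{ in }B}D_xD_y(u_x-u_y)^2\le\frac{2D(B)}S\sum_{x\in B}D_xu_x^2\le\frac12\sum_{x\in B}D_xu_x^2 .
\]
So pairs within a piece contribute at most $V/2\le h_{ik}(K)/2$ in total. Every other pair is separated by one of the cuts. Hence some cut separates pairs contributing at least $h_{ik}(K)/12$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Monge Costs and Kendall's $\tau$ (Proof of Proposition~\ref{prop:monge})}

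In both families, exchanging the positions of an inverted pair of items does not increase $d(\pi,\id)$. Therefore $\nu_{ki}(x,y)\le\nu_{ki}(y,x)$ for $i<k$ and $x<y$, and in particular $\E\hat M_{ki}\le0$. By Lemma~\ref{lm:test}(a) and (c), there is no edge $k\to i$ with $i<k$. It remains to find the edges $i\to i+1$.

For a Monge cost, $g_i$ is nonincreasing. Lemma~\ref{lm:cut} gives $I<J$ with $h_i(I,J)\ge h/12$, and Lemma~\ref{lm:test}(b) supplies the edge.

For Kendall's $\tau$, we have $\nu_i(x,y)=e^\beta\nu_i(y,x)$ for $x<y$. Hence $h=\phi(\beta)$ and $\E\hat M_{i,i+1}=\tanh(\beta/2)\ge\sqrt h>2\varepsilon$. Lemma~\ref{lm:test}(c) supplies the edge. \qed

\subsection{Marginals under Concave Penalties (Proof of Lemma~\ref{lm:marg})}

Let $\Delta_t=f(t+1)-f(t)$, a nonnegative nonincreasing sequence. Then
\begin{equation}\label{eq:g}
g_i(x)=\Delta_{i-x}\quad(x\le i),\qquad g_i(x)=-\Delta_{x-i-1}\quad(x\ge i+1).
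\end{equation}
When the pair $(i,i+1)$ is fixed we write $X=\pi(i)$ and $Y=\pi(i+1)$. By \eqref{eq:odds}, $h_i=\E\,\phi(g_i(X)-g_i(Y))$. We use two properties of the matrix $A$.

\paragraph{Triangle inequality.} Since $f$ is nondecreasing and subadditive, two columns of $A$ at distance $t$ agree entrywise within a factor $e^{f(t)}$. The same holds for rows. Exchanging two positions, or two items, at distance $t$ thus changes the probability of a ranking by a factor of at most $e^{2f(t)}$.

\paragraph{Positive definiteness.} The sequence $e^{-f(t)}$ is nonnegative, nonincreasing and convex. It is therefore a nonnegative combination of a constant and the sequences $(\ell-t)_+$, $\ell\ge1$. Since $(\ell-|i-x|)_+$ is the length of $[i,i+\ell)\cap[x,x+\ell)$, the matrix $A$ is the Gram matrix of some vectors $e_1,\dots,e_n$. For $R,R'\subseteq[n]$ of equal size, define
\[
N(R,R'):=Z^{-1}\per A[R^c,R'^c].
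\]
For each size, $N$ is again a Gram matrix \cite{MN}. Up to a common scalar, the vector attached to $R$ is the symmetrized tensor product of the $e_j$ with $j\notin R$. Since $A_{jj}=1$, the entry $N(R,R)$ is the probability that $\pi$ fixes every element of $R$. Also $P_{ix}=e^{-f(t)}N(i,x)$.

\paragraph{Part (a).} The minors defining $N(i,x)$ and $N(i,i)$ differ by replacing column $i$ with column $x$. Hence $e^{-f(t)}p_i\le N(i,x)\le e^{f(t)}p_i$. Since $N$ is symmetric, the same holds with $p_x$. Cauchy--Schwarz gives $N(i,x)\le\sqrt{p_ip_x}$. Multiplying these bounds by $e^{-f(t)}$ proves (a).

\paragraph{Part (b).} Let $x\ne i$. Expand $N(x,x)$ along row $i$ and $N(i,x)$ along row $x$ to get
\[
p_x-N(i,x)=\sum_{y\ne x}(A_{iy}-A_{xy})\,N(\{i,x\},\{x,y\}).
\]
We have $N(\{i,x\},\{i,x\})\le p_i$ and $N(\{x,y\},\{x,y\})\le p_x$. By Cauchy--Schwarz, the last factor in the sum is at most $\sqrt{p_ip_x}$. Moreover $\sum_y(A_{iy}-A_{xy})_+\le t$: for neighboring rows the sum telescopes to at most $1$, and it is subadditive along a chain of rows. Hence $p_x\le(1+t)\sqrt{p_ip_x}$, which is (b).

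\paragraph{Part (c).} Let $i<n$, $j\in\{i,i+1\}$ and $t=|x-j|\ge1$. By \eqref{eq:g}, $|g_i(x)|\le\Delta_{t-1}$. By (a) and (b), $P_{jx}\le(1+t)e^{-f(t)}p_j$. Therefore
\[
h_i\lesssim\E\min(1,g_i(X)^2)+\E\min(1,g_i(Y)^2)
\lesssim(p_i+p_{i+1})\Bigl(1+\sum_{t\ge1}t\,e^{-f(t)}\Delta_{t-1}^2\Bigr).
\]
Concavity gives $t\Delta_{t-1}\le f(t)\le e^{f(t)/2}$. So the last sum is at most
\[
\sum_{t\ge1}e^{-f(t)/2}\bigl(f(t)-f(t-1)\bigr)\le\int_0^\infty e^{-u/2}\,du=2 .
\]
By (b), $p_i+p_{i+1}\le5\min(p_i,p_{i+1})$. Thus $h\le h_i\lesssim\min(p_i,p_{i+1})$ for every $i<n$. \qed

\subsection{Correctness of Step 2 (Proof of Proposition~\ref{prop:concave})}

We have $\varepsilon^2\le h/C_1$. By Lemma~\ref{lm:marg}(c), taking $C_1$ large ensures that $8\varepsilon\le\sqrt{p_i}$ for every $i$.

\paragraph{The windows are correct and short.} By Lemma~\ref{lm:marg}(a), $p_i$ is a largest entry in both its row and its column of $P$. By Lemma~\ref{lm:test}(c), the position $x=i$ satisfies \eqref{eq:window} for item $i$. So $i\in V_i$.

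Suppose $x$ satisfies \eqref{eq:window} for item $i$, and put $q=\max(p_i,p_x)$. Then
\[
\sqrt q-4\varepsilon\ \le\ \sqrt{P_{ix}}\ \le\ e^{-f(|i-x|)/2}\sqrt q .
\]
Hence $1-e^{-f(|i-x|)/2}\le4\varepsilon/\sqrt{p_i}\le1/2$, which gives $f(|i-x|)\le16\varepsilon/\sqrt{p_i}$. Applying this to both endpoints of $V_i$ and using subadditivity,
\begin{equation}\label{eq:short}
f(\max V_i-\min V_i)\le32\varepsilon/\sqrt{p_i}.
\end{equation}

\paragraph{There are no wrong edges.} Let $i<k$. If their windows are disjoint, then $V_i<V_k$. Otherwise $x_0\le i<k\le x_1$, so $K_0\subseteq[1,i]$ and $K_1\subseteq[k,n]$. By \eqref{eq:shape}, every pair of intervals $(I,J)$ used in Step 2 satisfies $\min_Ig_{ik}\ge\max_Jg_{ik}$, and $g_{ik}$ is monotone on each of them. By \eqref{eq:odds} and Lemma~\ref{lm:test}(a), none of the corresponding tests $(k,i;I,J)$ fires.

\paragraph{Every edge $i\to i+1$ is present.} This is immediate if the two windows are disjoint. Otherwise let $w=x_1-x_0\ge1$. By \eqref{eq:short}, subadditivity and Lemma~\ref{lm:marg}(b),
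\[
(p_i+p_{i+1})\,f(w)^2\lesssim\varepsilon^2 .
\]
The interval $U=[i-w+1,\,i+w]\cap[n]$ contains $[x_0,x_1]$. By \eqref{eq:g}, $|g_i|$ is at least as large at each point of $U$ as at each point outside $U$. So if $\{x,y\}$ meets $U$, then
\[
\phi(g_i(x)-g_i(y))\lesssim g_i(x)^2\mathbf 1_{x\in U}+g_i(y)^2\mathbf 1_{y\in U}.
\]
The total contribution of such pairs to $h_i$ is therefore at most a constant times
\[
\sum_{x\in U}(P_{ix}+P_{i+1,x})\,g_i(x)^2\le2(p_i+p_{i+1})\sum_{t<w}\Delta_t^2\le2(p_i+p_{i+1})f(w)^2\lesssim\varepsilon^2 .
\]
For large $C_1$ this contribution is at most $h/2$. All remaining pairs lie in $K_0\cup K_1$, so
\[
h_i(K_0)+h_i(K_1)+h_i(K_0,K_1)\ge h/2 .
\]
One of the three terms is at least $h/6$. If it is one of the first two, apply Lemma~\ref{lm:cut}, noting that $h_i(I,J)$ is symmetric in $I$ and $J$. In every case, some pair $(I,J)$ used in Step 2 has $h_i(I,J)\ge h/72$. By Lemma~\ref{lm:test}(b), the test $(i,i+1;I,J)$ fires once $C_1\ge7200$. \qed

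\medskip
The condition on $m$ can be simplified. For each constant $C'$ there is a constant $C''$ such that
\begin{equation}\label{eq:convert}
m\ge\frac{C''}h\log\frac n{h\delta}\quad\Longrightarrow\quad mh\ge C'\Lambda ,
\end{equation}
because $\Lambda=64\log\frac n{h\delta}+64\log(mh)$.

\subsection{Step 1 Does Not Mislead (Proof of Proposition~\ref{prop:safe})}

Let $\chi_i:=h_i([1,i],[i+1,n])$. This is the part of $h_i$ that points in the usual direction.

\begin{lemma}\label{lm:chi}
For a concave penalty:
\begin{enumerate}
\item[(a)] $\chi_i\ge\phi(f(1))\,p_i/2$ for all $i<n$;
\item[(b)] if $f(1)\le1$, then $\chi_{i+1}\asymp\chi_i$ for all $i\le n-2$;
\item[(c)] $h_{1n}\gtrsim h$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $k,y\notin\{i,i+1\}$, put $\Gamma(k,y)=N(\{i,i+1,k\},\{i,i+1,y\})$. This matrix is positive semidefinite and has nonnegative entries. Let $u$ and $v$ be rows $i$ and $i+1$ of $A$, restricted to the same indices. Write $u=u^-+u^+$ and $v=v^-+v^+$ for their parts to the left and to the right of $\{i,i+1\}$. Summing over the item that occupies position $i+1$, respectively position $i$, gives
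\[
\nu_i(i,y)=v_y(\Gamma v)_y,\qquad \nu_i(y,i+1)=u_y(\Gamma u)_y .
\]
We use positive semidefiniteness, then $v^-\le u^-$ and nonnegativity:
\begin{align*}
p_i=\nu_i(i,i+1)+v^\top\Gamma v
&\le\nu_i(i,i+1)+2(v^-)^\top\Gamma v^-+2(v^+)^\top\Gamma v^+\\
&\le\nu_i(i,i+1)+2(u^-)^\top\Gamma u+2(v^+)^\top\Gamma v\\
&=\P(X=i,Y=i+1)+2\,\P(X<i,Y=i+1)+2\,\P(X=i,Y>i+1).
\end{align*}
These three events are disjoint. On each of them, $X\le i<Y$ and $g_i(X)-g_i(Y)\ge f(1)$. Now (a) follows from \eqref{eq:odds}.

(b) Send a pair $x\le i<y$ to $(x',y')=(x+1,\min(y+1,n))$. This map is at most two-to-one, and $x'\le i+1<y'$. By \eqref{eq:g},
\[
g_{i+1}(x')-g_{i+1}(y')\ge g_i(x)-g_i(y)\ge0 .
\]
Two adjacent transpositions of items move $(i,i+1)$ to $(i+1,i+2)$. At most two adjacent transpositions of positions move $(x,y)$ to $(x',y')$. Each transposition changes probabilities by a factor of at most $e^2$, so $\bar\nu_{i+1}(x',y')\ge e^{-8}\bar\nu_i(x,y)$. By \eqref{eq:odds}, $\chi_{i+1}\ge e^{-8}\chi_i/2$. Reversing both items and positions shows that $\chi_i=\chi_{n-i}$, which gives the opposite inequality.

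(c) By Proposition~\ref{prop:concave} and \eqref{eq:convert}, for every $\delta'\in(0,1/4)$, Step 2 alone recovers any center with probability at least $1-\delta'$ from $\lceil C''h^{-1}\log\frac n{h\delta'}\rceil$ samples. Here $C''$ depends only on $C_1$. Apply Lemma~\ref{lm:lecam} to the centers $\id$ and $(1\;n)$, and let $\delta'\to0$. This gives $\log\frac1{1-h_{1n}}\ge h/(2C'')$. Since $h\le1$, we get $h_{1n}\gtrsim h$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:safe}]
By Lemmas~\ref{lm:chi} and~\ref{lm:marg}(c), there is an absolute constant $\kappa\in(0,1/2)$ with two properties. If $f(1)\ge1$, then $\chi_i\ge\kappa h$ for all $i$. If $f(1)<1$ and $\chi_i>h/2$, then $\chi_j\ge\kappa h$ for each neighboring index $j=i\pm1$ in $[1,n-1]$.

For $C_2$ large enough, Lemma~\ref{lm:test}(b) gives the following edges of $G_1$.
\begin{enumerate}
\item[(i)] \emph{If $\chi_i\ge\kappa h$, then $i\to i+1$.} Use $I=[1,i]$, $J=[i+1,n]$ and \eqref{eq:shape}.
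\item[(ii)] \emph{If $\chi_i\le h/2$, then $i+1\to i$.} One of the intervals $K=[1,i]$ and $K=[i+1,n]$ has $h_i(K)\ge h/4$. Lemma~\ref{lm:cut} splits it into $I<J$ with $h_i(I,J)\ge h/48$. The function $g_{i+1,i}=-g_i$ is nonincreasing on $K$, so the test $(i+1,i;I,J)$ fires.
\item[(iii)] \emph{The edge $1\to n$ is present.} The function $g_{1n}(x)=f(n-x)-f(x-1)$ is nonincreasing on all of $[n]$. Apply Lemma~\ref{lm:cut} and Lemma~\ref{lm:chi}(c).
\end{enumerate}

If $f(1)\ge1$, then (i) gives the whole path. Suppose now that $f(1)<1$ and that $G_1$ has no cycle. By (i) and (ii), no $\chi_i$ lies in $[\kappa h,h/2]$. If every $\chi_i$ were at most $h/2$, then (ii) and (iii) would give the cycle $1\to n\to n-1\to\dots\to1$. So some $\chi_i$ exceeds $h/2$. Its neighbors are then at least $\kappa h$, and hence also exceed $h/2$. By induction every $\chi_i$ exceeds $h/2$, and (i) gives the whole path.
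\end{proof}

\subsection{Completing the Proof}

By \eqref{eq:convert}, we can choose $C$ so that $mh\ge\max(1200,C_1,C_2)\Lambda$. We work on the event $\mathcal G$.

For a Monge cost or Kendall's $\tau$, Step 1 returns the center by Proposition~\ref{prop:monge}. For a concave penalty there are two cases. If $G_1$ is acyclic, then by Proposition~\ref{prop:safe} its only topological order is the center, and Step 1 returns it. If $G_1$ has a cycle, then Step 2 returns the center by Proposition~\ref{prop:concave}. The algorithm runs at most $n^6$ tests, each of which sorts at most $m$ signs four times. This proves part 1.

Part 2 is Lemma~\ref{lm:lecam} applied to the two centers that define $h$, together with $\log\frac1{1-h}\le2h$ for $h\le1/2$. \qed

\section{Proof of Theorem~\ref{thm:rates}}\label{app:rates}

Here $f(t)=(t/W)^\alpha$, and constants may depend on $\alpha$. Note that $\Delta_t\asymp W^{-\alpha}(1+t)^{\alpha-1}$. Fix a pair $(i,i+1)$, and let $B=\{x\in[n]:|x-i|\le RW\}$ for a large constant $R$. Since $W\le n$, at least $W$ indices lie within distance $W$ of any given index. In particular $|B|\asymp W$.

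\subsection{The Case $\alpha\le1$}

Summing the lower bound in Lemma~\ref{lm:marg}(a) over $x$ gives $p_j\lesssim1/W$ for all $j$. Summing the last bound there gives $1\lesssim\sqrt{p_jW}$. Hence
\begin{equation}\label{eq:Pbound}
p_j\asymp1/W,\qquad P_{jx}\lesssim e^{-f(|j-x|)}/W .
\end{equation}
So for large $R$, both $X$ and $Y$ lie in $B$ with probability at least $1/2$. Any two ordered pairs of distinct points of $B$ differ by at most two transpositions within $B$. Each of these changes probabilities by a factor of at most $e^{2f(2RW)}=O(1)$. Therefore
\begin{equation}\label{eq:flat}
\nu_i(x,y)\asymp W^{-2}\qquad\text{for distinct }x,y\in B .
\end{equation}

\paragraph{Upper bound on $h$.} By \eqref{eq:g} and \eqref{eq:Pbound},
\[
h_i\lesssim\E g_i(X)^2+\E g_i(Y)^2\lesssim W^{-1-2\alpha}\sum_{t\ge0}e^{-f(t)}(1+t)^{2\alpha-2}.
\]
For $\alpha<1$ the right side is of order $1/\rho_\alpha(W)$. For $\alpha=1$, the function $g_1$ is constant on $[2,n]$, so $h_1\lesssim\beta^2(P_{11}+P_{21})\lesssim W^{-3}$.

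\paragraph{Lower bound on $h$.} Lemma~\ref{lm:chi}(a) and \eqref{eq:Pbound} give $h_i\ge\chi_i\gtrsim W^{-1-2\alpha}$. This suffices if $\alpha<1/2$, if $\alpha=1$, or if $W$ is bounded.

Now let $\alpha<1$ and let $W$ be large. By reflection we may assume $i\le n/2$, so that $i+1+t\in B$ for $0\le t\le W/3$. There is a constant $\gamma\in(0,1/8)$ such that
\begin{equation}\label{eq:half}
\Delta_{t'}\le\Delta_t/2\qquad\text{whenever }0\le t\le\gamma W\text{ and }W/4\le t'\le W/3 .
\end{equation}
Sum \eqref{eq:odds} over the corresponding pairs of positions $(i+1+t,\,i+1+t')$, using \eqref{eq:flat} and $\Delta_t\le1$. This gives
\[
h_i\gtrsim W^{-1}\sum_{t\le\gamma W}\Delta_t^2\asymp1/\rho_\alpha(W).
\]

\subsection{The Case $\alpha>1$}

Let $\psi(u)=|u/W|^\alpha$ for real $u$. For $j<k$ and $y<x$,
\begin{equation}\label{eq:rect}
\psi(x-j)+\psi(y-k)-\psi(y-j)-\psi(x-k)=\int_j^k\!\!\int_y^x\psi''(v-u)\,dv\,du ,
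\end{equation}
and the integrand is nonnegative.

\paragraph{Displacements.} Suppose $\pi(j)=x=j+t$ with $t\ge1$. At least $t$ items $k>j$ have $\pi(k)<x$. At least $t/3$ of these satisfy both $k\ge j+t/3$ and $\pi(k)\le x-t/3$. By \eqref{eq:rect}, exchanging the positions of $j$ and such a $k$ lowers the distance by at least
\[
\psi(t)+\psi(t/3)-2\psi(2t/3)=\lambda\,(t/W)^\alpha,\qquad\lambda:=1+3^{-\alpha}-2(2/3)^\alpha>0 .
\]
The new ranking determines $k$, as the item in position $x$, and hence determines $\pi$. Therefore $P_{jx}\le(3/t)\,e^{-\lambda(t/W)^\alpha}$. By reflection the same bound holds for $x=j-t$. Summing over $t$ gives
\begin{equation}\label{eq:mom}
\E|\pi(j)-j|^q\lesssim W^q\qquad\text{for each fixed }q>0 .
\end{equation}

\paragraph{Upper bound on $h$.} We have $|g_i(x)|\lesssim W^{-\alpha}(1+|x-i|)^{\alpha-1}$. By \eqref{eq:mom} with $q=2\alpha-2$,
\[
h_i\lesssim\E(g_i(X)-g_i(Y))^2\lesssim W^{-2}.
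\]

\paragraph{Lower bound on $h$.} Let $\mathcal E$ be the event that $X,Y\in B$ and that at least $W/2$ items $k\in B$ have $\pi(k)\in B$. By \eqref{eq:mom}, each item within distance $W$ of $i$ leaves $B$ with probability $O(1/R)$. Markov's inequality then gives $\P(\mathcal E)\ge3/4$ for large $R$.

Let $\mathcal E'=\mathcal E\cap\{|X-Y|\le\gamma W\}$, where $\gamma\le1/8$ will be chosen below. If $\gamma W<1$, this event is empty. Otherwise $W\ge8$, and each $\pi\in\mathcal E'$ has at least $W/4$ items $k\in B\setminus\{i,i+1\}$ with $\pi(k)\in B$. Exchanging the positions of $i+1$ and such a $k$ changes the probability by a factor of at most $e^{2(2R)^\alpha}$. The new ranking and the old value of $Y$ determine $(\pi,k)$. Since $X$ is unchanged, the old value of $Y$ has at most $2\gamma W$ possibilities. Thus
\[
\P(\mathcal E')\le8\gamma\,e^{2(2R)^\alpha}\le1/4
\]
for a small enough constant $\gamma$.

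The derivative $\psi'$ increases by $\gtrsim1/W$ over any interval of length $\gamma W$ inside $[-(R+1)W,(R+1)W]$. By \eqref{eq:rect}, $|g_i(X)-g_i(Y)|\gtrsim1/W$ on $\mathcal E\setminus\mathcal E'$. This event has probability at least $1/2$, so $h_i\gtrsim W^{-2}$.

\subsection{From $h$ to the Sample Complexity}

In both cases $\E(g_1(X)-g_1(Y))^2\lesssim1$, so
\[
1-h\ \ge\ \E\sech\bigl((g_1(X)-g_1(Y))/2\bigr)\ \gtrsim\ 1 .
\]
Hence $\log\frac1{1-h}\asymp h$. Also $h\gtrsim n^{-3}$. For $\delta\le1/n\le1/8$, both bounds of Theorem~\ref{thm:main} are therefore of order $\rho_\alpha(W)\log(1/\delta)$. \qed

\section{Proofs for Fixed Distances}\label{app:fixed}

\subsection{Proof of Theorem~\ref{thm:fixed}}

Put $\beta=n^{-3}$. The penalty $f_+$ is convex and increasing, so it gives a Monge cost. The penalty $f_-$, extended as a constant beyond $n$, is concave and nondecreasing. Both distances take values in $[0,2/n]$, so every ranking has probability $(1+O(1/n))/n!$ under either model.

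Formula \eqref{eq:g} holds with $\Delta_t=\beta(1\pm\frac{2t+1}{4n})$. Write $g_i^\pm$ for the two resulting functions. Then $|g_i^\pm|\le2\beta$. On each of $[1,i]$ and $[i+1,n]$, the function $g_i^\pm$ is affine with slope of absolute value $\beta/(2n)$. One of these intervals has at least $n/2$ points, so $h(d_\pm)\asymp\beta^2$.

Let $\bar\P_\sigma=\frac12(\P_{d_+,\sigma}+\P_{d_-,\sigma})$, and let $u_\pm=g_1^\pm(\pi(1))-g_1^\pm(\pi(2))$. Then
\[
\P_{d_\pm,\id}(\pi)-\P_{d_\pm,(1\;2)}(\pi)=\P_{d_\pm,\id}(\pi)\,(1-e^{-u_\pm})=\frac{u_\pm+O(\beta/n)}{n!}.
\]
The sum $g_1^++g_1^-$ is constant on $[2,n]$. So $u_++u_-=0$ unless $1\in\{\pi(1),\pi(2)\}$, which holds for a fraction $2/n$ of all rankings. It follows that
\begin{equation}\label{eq:mix}
H^2\bigl(\bar\P_\id,\bar\P_{(1\;2)}\bigr)\lesssim\beta^2/n=n^{-7}.
\end{equation}

Draw $m'=4m+\lceil8\log(1/\delta)\rceil$ samples from $\bar\P_\sigma$, and divide them according to their mixture component. By Hoeffding's inequality, both parts have at least $m$ samples except with probability $2e^{-m'/8}\le2\delta$. Given such a division, the rule returns $\sigma$ on both parts except with probability $2\delta$. By reinforcement, it then returns $\sigma$ on the whole sample.

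So the rule distinguishes $\bar\P_\id$ from $\bar\P_{(1\;2)}$ with error at most $4\delta$. Lemma~\ref{lm:lecam} and \eqref{eq:mix} give $m'\gtrsim n^7\log\frac1{16\delta}$. For $\delta\le1/32$ and large $n$, this implies $m\gtrsim n^7\log(1/\delta)$. \qed

\subsection{Proof of Proposition~\ref{prop:standard}}

Constants may depend on $\alpha$. Recall that $\beta=W^{-\alpha}$ and $|g_i|\le\beta$.

\paragraph{Part 1.} Take $i=1$. For $x<y$, put
\[
\omega(x,y):=\nu_1(x,y)-\nu_1(y,x)=\bar\nu_1(x,y)\tanh\frac{g_1(x)-g_1(y)}2 .
\]
Then $\omega(1,y)\le\beta\,\bar\nu_1(1,y)$. For $x\ge2$ we have $\omega(x,y)\le0$, by \eqref{eq:shape}. By \eqref{eq:flat} and \eqref{eq:half}, there are $\gtrsim W^2$ pairs with $x\ge2$, $y-x\gtrsim W$ and $-\omega(x,y)\gtrsim W^{-3}$.

By \eqref{eq:Pbound}, $\sum_y\bar\nu_1(1,y)=P_{11}+P_{21}\lesssim1/W$. Splitting the next sum at $y=W^{1+\alpha/2}$, and using $\bar\nu_1(1,y)\le P_{1y}+P_{2y}$ above that point, also gives $\sum_yy\,\bar\nu_1(1,y)\lesssim W^{\alpha/2}$. Hence
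\begin{align*}
\P(X<Y)-\P(X>Y)&=\sum_{x<y}\omega(x,y)\le O(W^{-1-\alpha})-\Omega(W^{-1}),\\
\E(Y-X)&=\sum_{x<y}(y-x)\,\omega(x,y)\le O(W^{-\alpha/2})-\Omega(1).
\end{align*}
Both are negative for large $W$. By the law of large numbers, the ranking $(1\;2)$ eventually has a smaller Kemeny score than $\id$. Likewise, the Borda rule eventually places item $2$ above item $1$.

\paragraph{Part 2.} The footrule distance from $\pi$ to $(i\;i+1)$, minus its distance to $\id$, equals $2\zeta$, where $\zeta=\mathbf 1_{X\le i}-\mathbf 1_{Y\le i}$. If footrule matching succeeds under both centers, then these centers can be distinguished with error at most $\delta$ from the $m$ values of $\zeta$ alone.

Let $q_\pm=\P(\zeta=\pm1)$ under the center $\id$. The other center exchanges $q_+$ and $q_-$. So the squared Hellinger distance between the two laws of $\zeta$ is at most
\[
\frac{(q_+-q_-)^2}{q_++q_-}.
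\]
For $i=1$, we have $|q_+-q_-|\le\beta(q_++q_-)$ and $q_++q_-\lesssim1/W$. The ratio is then $O(W^{-1-2\alpha})$. For $i=\lfloor n/2\rfloor$, \eqref{eq:flat} gives $q_+\gtrsim1$, while \eqref{eq:odds} and \eqref{eq:Pbound} give
\[
|q_+-q_-|\le\E|g_i(X)|+\E|g_i(Y)|\lesssim W^{-1}\sum_{t\ge0}e^{-f(t)}\Delta_t\lesssim W^{-1}.
\]
The ratio is then $O(W^{-2})$. Applying Lemma~\ref{lm:lecam} for both values of $i$ proves the claim. \qed

\end{document}
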